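# Distributionally robust infinite-horizon control at every Wasserstein radius: a constant-factor guarantee for box supports and matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of linear output-feedback controllers with finite closed-loop impulse responses from samples of a bounded disturbance. The objective is the worst-case quadratic cost over a Wasserstein ball, subject to distributionally robust safety constraints. Brouillon et al. gave a semidefinite program (SDP) that is exact when a Lagrange multiplier is large enough. We show that its controller can otherwise be arbitrarily suboptimal, and we analyze an SDP whose cost bound is never larger. For box supports, the new bound is within a universal factor $\kappa\in[2,15/7]$ of the optimum, for every positive radius, dimension, and sample set. Unless P = NP, no polynomial-time algorithm bounds the optimal cost within a smaller constant factor. For general compact polytopes, we reach any relative accuracy with a second-order cone program whose size is polynomial when the numbers of states and inputs are fixed.

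## I. Introduction

A controller designed from finitely many disturbance records must tolerate the discrepancy between those records and the law that generated them. Distributionally robust optimization (DRO) addresses this by optimizing against all laws in a Wasserstein ball around the empirical distribution. Without support constraints, quadratic costs lead to exact convex reformulations [2], and there is a well-developed theory of the associated control problems [3]–[5].

Physical disturbances are often bounded, and known bounds can remove much of the conservatism of DRO. They also make the problem harder, since the adversary then maximizes a possibly indefinite quadratic over a polytope. Brouillon, Martin, Lygeros, Dörfler, and Ferrari-Trecate [1] proposed an SDP for this setting. Their main theorem shows that the resulting controller is stabilizing and safe. It also shows optimality, provided that the multiplier of the transport constraint exceeds the largest eigenvalue of the closed-loop cost matrix. It gives no suboptimality bound when this condition fails.

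General tools for nonconcave losses leave this question open. Hanasusanto and Kuhn [6] obtain copositive reformulations, which are intractable in general. Zhang and Zhong [7] bound the additive error of moment relaxations as the radius tends to zero. Dizon et al. [8] prove convergence of an SDP hierarchy as its order grows. To our knowledge, no program of polynomial size was known to achieve a constant ratio uniformly in the radius and the dimension, even for the box supports used in the experiments of [1].

We make three contributions, all within the controller class of [1].

1. We give an SDP that is exact whenever the bound of [1] is exact. For box supports, it loses at most a universal factor $\kappa\le 15/7$, with no condition on the multiplier (Theorem 5).
2. We prove that bounding the optimal cost within any constant factor below $\kappa$ is NP-hard, and that $\kappa\ge2$ (Theorem 6).
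3. For arbitrary compact, full-dimensional polytopes, we give an approximation scheme whose size is exponential only in the number of states and inputs (Theorem 7).

## II. Problem Statement

### A. System and uncertainty model

Consider the controllable and observable system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $y_t\in\mathbb R^p$. Fix a length $T$, and let $\xi\in\mathbb R^d$, $d=(n+p)(T+1)$, stack $w_{t-T},\dots,w_t,v_{t-T},\dots,v_t$. As in [1], the law of this window does not depend on $t$, and is known only through samples $\hat\xi_1,\dots,\hat\xi_N$. We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** The window and the samples lie in a compact, full-dimensional polytope $\Xi=\{\xi: l\le H\xi\le h\}$, where $H$ has nonzero rows $H_k$.

Every compact polytope has such a two-sided description, since missing bounds can be found by linear programming. We call $\Xi$ a *box* when $H=I$. A box need not be symmetric or contain the origin, and samples may lie on its boundary.

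For $\epsilon>0$, let $\mathbb B_\epsilon$ be the set of laws on $\Xi$ whose squared type-2 Wasserstein distance to the empirical distribution is at most $\epsilon$. Equivalently, it consists of the mixtures $\frac1N\sum_i\mathbb Q_i$ of laws on $\Xi$ with $\frac1N\sum_i\mathbb E_{\mathbb Q_i}\|\xi-\hat\xi_i\|^2\le\epsilon$. For $Q\succeq0$, define the risk

$$\mathcal R_\epsilon(Q)=\max_{\mathbb Q\in\mathbb B_\epsilon}\mathbb E_{\mathbb Q}[\xi^\top Q\xi].$$

### B. Control objective and policies

We consider linear controllers with a finite closed-loop impulse response, so that $[x_t^\top,u_t^\top]^\top=\Phi\xi$ for $t\ge T$. Given a stage cost matrix $D\succ0$, the long-run average cost is $\mathbb E[\xi^\top Q_\Phi\xi]$, where $Q_\Phi=\Phi^\top D\Phi$. Safety is expressed by a finite, possibly empty, list of constraints of the form

$$\sup_{\mathbb Q\in\mathbb B_\epsilon}\operatorname{CVaR}^{\mathbb Q}_\gamma\Big(\max_j\,G_j^\top\Phi\xi-g_j\Big)\le0, \tag{1}$$

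where $\gamma\in(0,1)$ and $\operatorname{CVaR}_\gamma(X)=\inf_\tau\{\tau+\gamma^{-1}\mathbb E(X-\tau)_+\}$. This covers joint and individual constraints.

Let $\mathcal F$ be the set of responses that are achievable, in the sense of Section III-A, and satisfy the safety constraints. The design problem is

$$\mathrm{OPT}=\min_{\Phi\in\mathcal F}\mathcal R_\epsilon(Q_\Phi). \tag{2}$$

**Assumption 2.** The radius satisfies $\epsilon>0$, and $\mathcal F$ is nonempty.

### C. Related work on approximation

For large $\epsilon$, the risk is the maximum of a convex quadratic over $\Xi$. On the cube, Nesterov [9] proved that semidefinite relaxation approximates this maximum within $\pi/2$. Briët, Regev, and Saket [10] proved matching NP-hardness, building on [11]. Nesterov's sign rounding does not respect a transport budget, and our bound $\kappa\ge2$ shows that the budget changes the approximation threshold.

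Several of our tools are borrowed. The relaxation is a first-order moment relaxation of the kind studied in [7]; our contribution is its analysis. Rounding through functions of Gaussian projections appears in [12]. Raghavendra and Steurer [13] turned integrality gaps into hardness for the Grothendieck problem, by reduction from Unique Games and without knowing the value of the gap. We follow that principle, using the label cover subspace of [10], [11] to obtain NP-hardness. Finally, discretizing a few nonconvex directions is classical [14], [15], and [1] uses tangent planes on a grid in $\mathbb R^d$ as a proof device.

## III. Background

### A. System-level synthesis

The matrix $\Phi$ collects the coefficients of $\Phi(z)=\sum_{k=0}^T\Phi(k)z^{-k}$, whose blocks $\Phi_{xw},\Phi_{xv},\Phi_{uw},\Phi_{uv}$ map $(w,v)$ to $(x,u)$. By [16], such a response is *achievable*, meaning that an internally stabilizing controller realizes it, exactly when

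$$\begin{bmatrix}zI-A&-B\end{bmatrix}\Phi(z)=\begin{bmatrix}I&0\end{bmatrix},\qquad \Phi(z)\begin{bmatrix}zI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.$$

For $A=0$ and $B=C=I$, these equations reduce to

$$\Phi_{xv}=\Phi_{uw}=z^{-1}\Phi_{uv},\qquad \Phi_{xw}=z^{-1}I+z^{-2}\Phi_{uv}. \tag{3}$$

The set $\mathcal F$ is closed and convex. Fix any $\Delta\ge\max\{\epsilon,\operatorname{diam}(\Xi)^2\}$. Moving a fraction $\epsilon/\Delta$ of the empirical mass to one point of $\Xi$ gives a law in $\mathbb B_\epsilon$. Hence

$$\max_{\xi\in\Xi}\xi^\top Q\xi\le(\Delta/\epsilon)\,\mathcal R_\epsilon(Q). \tag{4}$$

Since $\Xi$ is full-dimensional, the risk is positive for $Q\neq0$ and $\mathcal R_\epsilon(Q_\Phi)$ is coercive in $\Phi$. In particular, (2) is attained.

### B. Strong duality

**Proposition 1** ([17, Theorem 1]). *Under Assumption 1, for $\epsilon>0$ and continuous $\ell$,*

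$$\max_{\mathbb Q\in\mathbb B_\epsilon}\mathbb E_{\mathbb Q}[\ell(\xi)]=\min_{\lambda\ge0}\ \lambda\epsilon+\frac1N\sum_{i}\max_{\xi\in\Xi}\big\{\ell(\xi)-\lambda\|\xi-\hat\xi_i\|^2\big\}. \tag{5}$$

We recall from [1] how this applies to piecewise affine losses. Write $\Xi=\{\xi:\tilde H\xi\le\tilde h\}$. For an affine piece $a^\top\xi+b$, quadratic programming duality shows that the inner maximum is at most $s_i$ exactly when some $\psi\ge0$ satisfies

$$e:=s_i-b-a^\top\hat\xi_i-\psi^\top(\tilde h-\tilde H\hat\xi_i)\ge0,\qquad \|a-\tilde H^\top\psi\|^2\le4\lambda e. \tag{6}$$

This is one second-order cone constraint per sample and piece. In (1), $\tau$ may be restricted to a compact interval, and the minimax theorem exchanges its minimization with the supremum. Thus (6) represents $\mathcal F$ exactly.

### C. The program of Brouillon et al.

Let $\mathcal R^0_\epsilon(Q)$ be the right-hand side of (5) for $\ell(\xi)=\xi^\top Q\xi$, with the added restriction $\lambda\ge\lambda_{\max}(Q)$. The SDP of [1] has value

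$$U_0=\min_{\Phi\in\mathcal F}\mathcal R^0_\epsilon(Q_\Phi).$$

Indeed, setting its auxiliary multipliers $\mu_i$ to zero preserves feasibility and cost. Its cost inequalities then state that, for some $\psi_i\ge0$,

$$s_i+\lambda\|\xi-\hat\xi_i\|^2-\xi^\top Q\xi\ge\psi_i^\top(\tilde h-\tilde H\xi)\qquad\forall\xi\in\mathbb R^d. \tag{7}$$

By duality for concave quadratic programs, such a $\psi_i$ exists exactly when $\lambda\ge\lambda_{\max}(Q)$ and $s_i$ bounds the inner maximum in (5).

## IV. Main Results

We first remove the restriction on $\lambda$ and bound the resulting relaxation gap on boxes. We then give the design program, prove the matching hardness result, and treat general polytopes.

### A. A relaxation without the eigenvalue restriction

The restriction on $\lambda$ arises because the right-hand side of (7) is affine. We use instead the concave quadratics $b_k(\xi)=(h_k-H_k\xi)(H_k\xi-l_k)$, which are nonnegative on $\Xi$. Define

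$$\begin{aligned}\overline{\mathcal R}_\epsilon(Q)=\max_{\mu_i,\ \Sigma_i\succeq0}\quad&\frac1N\sum_i\big(\mu_i^\top Q\mu_i+\operatorname{tr}Q\Sigma_i\big)\\ \text{subject to}\quad&H_k\Sigma_iH_k^\top\le b_k(\mu_i)\quad\forall i,k,\\&\frac1N\sum_i\big(\|\mu_i-\hat\xi_i\|^2+\operatorname{tr}\Sigma_i\big)\le\epsilon.\end{aligned} \tag{8}$$

Here $\mu_i$ and $\Sigma_i$ stand for the mean and covariance of the mass that leaves sample $i$.

**Lemma 2.** *Under Assumption 1, for $\epsilon>0$ and $Q\succeq0$, the value $\overline{\mathcal R}_\epsilon(Q)$ is the minimum of $\lambda\epsilon+\frac1N\sum_is_i$ over $\lambda\ge0$, $\theta_{ik}\ge0$, and $s_i$ such that*

$$s_i+\lambda\|\xi-\hat\xi_i\|^2-\xi^\top Q\xi\ge\sum_k\theta_{ik}b_k(\xi)\qquad\forall\xi\in\mathbb R^d,\ i\in[N]. \tag{9}$$

*Moreover, $\mathcal R_\epsilon(Q)\le\overline{\mathcal R}_\epsilon(Q)\le\mathcal R^0_\epsilon(Q)$.*

*Proof.* Problem (8) is a linear SDP in the moment matrices
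$\begin{bmatrix}1&\mu_i^\top\\ \mu_i&\Sigma_i+\mu_i\mu_i^\top\end{bmatrix}$, and its feasible set is compact. It is strictly feasible: take $\mu_i$ in the interior of $\Xi$ near $\hat\xi_i$, and let $\Sigma_i$ be a small multiple of $I$. Its dual is the stated minimization, which is therefore attained and has the same value.

The first inequality follows from (5), because $b_k\ge0$ on $\Xi$. For the second, note that on all of $\mathbb R^d$,

$$h_k-H_k\xi=\frac{b_k(\xi)+(h_k-H_k\xi)^2}{h_k-l_k}\ge\frac{b_k(\xi)}{h_k-l_k}.$$

The same bound holds for $H_k\xi-l_k$. Thus (7) implies (9) with the same $\lambda$ and $s_i$. ∎

### B. The relaxation gap on boxes

A feasible point of (8) need not be the moments of any law on $\Xi$. The next lemma builds a law that retains a fixed fraction of the second moment and uses no additional transport.

**Lemma 3.** *Let $\Xi$ be a box and $\hat\xi\in\Xi$. Suppose that $\Sigma\succeq0$ and $\Sigma_{kk}\le b_k(\mu)$ for all $k$. Then some random vector $\xi\in\Xi$ satisfies*

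$$\mathbb E\|\xi-\hat\xi\|^2\le\|\mu-\hat\xi\|^2+\operatorname{tr}\Sigma,\qquad \mathbb E[\xi\xi^\top]\succeq\tfrac7{15}(\mu\mu^\top+\Sigma).$$

*Proof.* See Appendix A. ∎

Define the universal constant

$$\kappa=\sup\ \overline{\mathcal R}_\epsilon(Q)/\mathcal R_\epsilon(Q),$$

where the supremum ranges over all dimensions, boxes, single samples, radii $\epsilon>0$, and nonzero $Q\succeq0$.

**Corollary 4.** *We have $2\le\kappa\le15/7$. On boxes, $\overline{\mathcal R}_\epsilon(Q)\le\kappa\,\mathcal R_\epsilon(Q)$ for every number of samples.*

*Proof.* Lemma 3 gives the upper bound on $\kappa$.

For the lower bound, take $\Xi=[0,1]^2$, $\hat\xi=0$, $\xi^\top Q\xi=(\xi_1-\xi_2)^2$, and $\epsilon=2\alpha$ with $\alpha\in(0,1)$. The loss is at most $\|\xi\|^2$ on $\Xi$, so $\mathcal R_\epsilon(Q)\le2\alpha$. The pair $\mu=(\alpha,\alpha)$, $\Sigma=\alpha(1-\alpha)Q$ is feasible in (8) and has value $4\alpha(1-\alpha)$. Letting $\alpha\to0$ gives $\kappa\ge2$.

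For $N$ samples, take a maximizer of (8) and set $\epsilon_i=\|\mu_i-\hat\xi_i\|^2+\operatorname{tr}\Sigma_i$. By the definition of $\kappa$, some law $\mathbb Q_i$ on $\Xi$ has transport cost at most $\epsilon_i$ from $\hat\xi_i$ and expected loss at least $(\mu_i^\top Q\mu_i+\operatorname{tr}Q\Sigma_i)/\kappa$. If $\epsilon_i=0$, the Dirac law at $\hat\xi_i$ does this. The average of the $\mathbb Q_i$ lies in $\mathbb B_\epsilon$. ∎

### C. Convex formulation of the design problem

Consider the following SDP in $\Phi\in\mathcal F$, $\lambda\ge0$, $s_i\in\mathbb R$, and diagonal matrices $\Theta_i\succeq0$:

$$\begin{aligned}U=\min\quad&\lambda\epsilon+\frac1N\sum_is_i\\ \text{subject to}\quad&\begin{bmatrix}s_i+\lambda\|\hat\xi_i\|^2+l^\top\Theta_ih&\star&\star\\-\lambda\hat\xi_i-\frac12H^\top\Theta_i(l+h)&\lambda I+H^\top\Theta_iH&\star\\0&D^{1/2}\Phi&I\end{bmatrix}\succeq0\quad\forall i\in[N].\end{aligned} \tag{10}$$

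The symbol $\star$ denotes symmetric completion. Besides the description of $\mathcal F$, the program has $N$ matrix inequalities of order $1+d+n+m$.

**Theorem 5.** *Under Assumptions 1 and 2, program (10) has a minimizer. Every optimal response $\Phi^\star$ is realized by an internally stabilizing controller, satisfies the safety constraints, and obeys*

$$\mathrm{OPT}\le\mathcal R_\epsilon(Q_{\Phi^\star})\le U\le U_0.$$

*In particular, $\Phi^\star$ solves (2) whenever the bound $U_0$ of [1] is exact. If $\Xi$ is a box, then in addition*

$$U\le\kappa\,\mathrm{OPT}\le\tfrac{15}{7}\,\mathrm{OPT}.$$

*Proof.* Take the Schur complement of the identity block in (10). The result is the matrix of the quadratic inequality (9), with $Q=Q_\Phi$ and $\Theta_i=\operatorname{diag}(\theta_i)$. By Lemma 2, program (10) therefore minimizes $\overline{\mathcal R}_\epsilon(Q_\Phi)$ over $\mathcal F$. This function is continuous, and it is coercive by (4), so a minimizer exists.

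Stability and safety follow from $\Phi^\star\in\mathcal F$, and the chain of inequalities follows from Lemma 2. Finally, let $\Xi$ be a box and let $\Phi^\circ$ solve (2). Corollary 4 gives $U\le\overline{\mathcal R}_\epsilon(Q_{\Phi^\circ})\le\kappa\,\mathrm{OPT}$. ∎

### D. Optimality of the ratio

One can strengthen (10) with further multipliers or higher moments. Unless P = NP, no such strengthening that is solvable in polynomial time improves its worst-case ratio.

**Theorem 6.** *Fix $c\in[1,\kappa)$. Given a rational instance of (2) with box support, it is NP-hard to compute a number in $[\mathrm{OPT},c\,\mathrm{OPT}]$. This holds even with $N=T=1$ and no safety constraints.*

*Proof.* See Appendix B. ∎

The theorem applies to any design method that reports a cost bound, as (10) and the SDP of [1] do. It makes no claim about methods that return only a controller.

### E. General polytopes

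The matrix $Q_\Phi$ has rank at most $r=n+m$, however long the window is. We can therefore discretize the cost in $\mathbb R^r$ while keeping the problem convex in $\Phi$.

Fix $\eta\in(0,1/2)$. Let $Y_0$ be the set of points of $\sqrt{\eta/r}\,\mathbb Z^r$ with norm at most $1+\sqrt\eta/2$. Put $J=\lceil\log_4(\Delta/\epsilon)\rceil$ and $Y=\bigcup_{j=0}^J2^jY_0$. Consider

$$\min_{\Phi\in\mathcal F,\ t\ge0}\ t\quad\text{subject to}\quad\max_{\mathbb Q\in\mathbb B_\epsilon}\mathbb E_{\mathbb Q}\Big[\max_{y\in Y}\big\{2y^\top D^{1/2}\Phi\xi-t\|y\|^2\big\}\Big]\le(1-2\eta)t. \tag{11}$$

**Theorem 7.** *Under Assumptions 1 and 2, (11) is a second-order cone program with at most $N(J+1)(69/\eta)^{(n+m)/2}$ constraints of type (6), besides those describing $\mathcal F$. It has a minimizer. Every minimizer $(\Phi_\eta,t_\eta)$ gives a stabilizing and safe controller with*

$$\mathcal R_\epsilon(Q_{\Phi_\eta})\le t_\eta^2\le\frac{\mathrm{OPT}}{1-2\eta}.$$

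*Proof.* See Appendix C. ∎

For fixed $n+m$, the size is polynomial in $d$, $N$, the numbers of facets and safety inequalities, $1/\eta$, and $\log(\Delta/\epsilon)$. By Theorem 6, for fixed $\eta<1/4$ no algorithm can provide this bound in time that is also polynomial in $n+m$, unless P = NP.

## V. An Analytical Example

We show that the improvement over [1] can be unbounded, and that it affects the controller as well as the cost bound. Take a scalar plant with $A=0$, $B=C=1$, $T=2$, and $D=\operatorname{diag}(1,\delta^2)$, where $0<\delta\le1/2$. Let $w_t\in[1-\delta,1+\delta]$ and $v_t\in[-\delta,\delta]$. Use one sample at the center of the box, $\epsilon=1$, and no safety constraints. For small $\delta$, this is the robust regime in which $\mathbb B_\epsilon$ contains every law on $\Xi$.

By (3), the achievable responses are

$$x_t=w_{t-1}+k(w_{t-2}+v_{t-1}),\qquad u_t=k(w_{t-1}+v_t),\qquad k\in\mathbb R.$$

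For $k=-1$ we have $|x_t|\le3\delta$ and $|u_t|\le2$, so $\mathrm{OPT}\le13\delta^2$. By Theorem 5, the controller from (10) has worst-case cost below $28\delta^2$.

The objective of [1] satisfies

$$\mathcal R^0_1(Q_\Phi)\ge\lambda_{\max}(Q_\Phi)+\hat\xi^\top Q_\Phi\hat\xi\ge1+2k^2+(1+k)^2=\tfrac53+3\big(k+\tfrac13\big)^2.$$

At $k=-1/3$, it is at most $\lambda_{\max}(Q_\Phi)+\max_{\Xi}\xi^\top Q_\Phi\xi=\frac53+O(\delta)$. Its minimizers therefore tend to $-1/3$ as $\delta\to0$. Their worst-case cost is at least $(1+k)^2$, which tends to $4/9$. The controller of [1] is thus suboptimal by a factor of order at least $\delta^{-2}$.

## VI. Conclusion

We have extended the conditional optimality theorem of [1] with guarantees that hold at every positive radius. On boxes, a single SDP attains the NP-hardness threshold for bounding the optimal cost. On general polytopes, any accuracy is available at polynomial size for plants with a fixed number of states and inputs. We have located the threshold $\kappa$ only within $[2,15/7]$, and its exact value remains open. So does the complexity of finding a near-optimal controller without certifying its cost.

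## Appendix

Throughout, $Z$ is a standard normal variable, and $\operatorname{Av}$ denotes a uniform average over a finite set.

### A. Proof of Lemma 3

We mix two Gaussian roundings. The first preserves the mean, and the second supplies most of the variance. We begin with one coordinate.

**Lemma 8.** *Let $l<h$, $c\in[l,h]$, $\sigma\ge0$, and $\sigma^2\le(h-\mu)(\mu-l)$. There are measurable $f_1,f_2:\mathbb R\to[l,h]$ such that*

$$\mathbb Ef_1(Z)=\mu, \tag{12a}$$

$$\mathbb E\big[Z\big(f_1(Z)+4f_2(Z)\big)\big]=\sqrt{15}\,\sigma, \tag{12b}$$

$$\tfrac7{15}\mathbb E(f_1(Z)-c)^2+\tfrac8{15}\mathbb E(f_2(Z)-c)^2\le(\mu-c)^2+\sigma^2. \tag{12c}$$

*Proof.* It suffices to obtain "$\ge$" in (12b). Indeed, replace each $f_j(z)$ by $sf_j(z)+(1-s)f_j(-z)$ with $s\in[\frac12,1]$. This preserves (12a) and, by convexity, (12c), while it multiplies the left side of (12b) by $2s-1$.

In Steps 1–3, we take $[l,h]=[0,1]$ and $\sigma^2=\mu(1-\mu)$. For $c=0$, the right side of (12c) then equals $\mu$.

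*Step 1: $c=0$ and $\mu\le1/2$.* For $\rho\in[0,1]$ and a standard normal $Z'$, set $S_\rho(z)=\mathbb E\operatorname{sign}(\sqrt\rho\,z+\sqrt{1-\rho}\,Z')$. This function is odd and maps $[0,\infty)$ into $[0,1]$. Gaussian regression gives $\mathbb E[ZS_\rho(Z)]=\sqrt{2\rho/\pi}$. Also, $\mathbb ES_\rho(Z)^2$ is the expected product of the signs of two normals with correlation $\rho$, which equals $\frac2\pi\arcsin\rho$.

Put $\vartheta=\pi\mu(15-14\mu)/8\in[0,\pi/2]$ and

$$f_1(z)=2\mu\,\mathbf 1\{z>0\},\qquad f_2(z)=S_{\sin\vartheta}(z)\,\mathbf 1\{z>0\}.$$

Then (12a) holds, and the left side of (12c) is $\frac{14}{15}\mu^2+\frac{8\vartheta}{15\pi}=\mu$. The left side of (12b) is $\sqrt{15}\,F(\mu)$, where

$$F(\mu)=\frac{2\mu+4\sqrt{\sin\vartheta}}{\sqrt{30\pi}}.$$

It remains to show that $F(\mu)\ge\sqrt{\mu(1-\mu)}$.

If $\mu\le1/8$, then $\vartheta\le6\mu\le3/4$ and $\vartheta^4\le\vartheta/2\le\sin\vartheta$. Therefore $\vartheta-\sin\vartheta\le\vartheta^3/6\le\mu\vartheta^2\le\mu\sqrt{\sin\vartheta}$, and

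$$30\pi F(\mu)^2\ge16\big(\mu\sqrt{\sin\vartheta}+\sin\vartheta\big)\ge16\vartheta\ge30\pi\mu(1-\mu).$$

For $\mu\in[1/8,1/2]$, we use that $F$ is concave. This holds because $\vartheta$ is concave in $\mu$, and $\sqrt{\sin}$ is concave and increasing on $[0,\pi/2]$. At $\mu=\frac18,\frac14,\frac38,\frac12$, we have $\vartheta/\pi=\frac{53}{256},\frac{23}{64},\frac{117}{256},\frac12$, and $F$ exceeds $0.346,\ 0.443,\ 0.487,\ 0.515$, respectively. Interpolation gives $F(\mu)\ge a_0(1-\mu)+a_1\mu$ with the following coefficients.

| Interval | $a_0$ | $a_1$ |
|---|---|---|
| $[1/8,1/4]$ | 0.249 | 1.025 |
| $[1/4,3/8]$ | 0.355 | 0.707 |
| $[3/8,1/2]$ | 0.403 | 0.627 |

In each row $a_0a_1>1/4$, so the arithmetic–geometric mean inequality proves the claim.

*Step 2: $c=0$ and $\mu\ge1/2$.* Take $f_2(z)=\mathbf 1\{z>0\}$ and $f_1(z)=f_2(z)+(2\mu-1)\mathbf 1\{z\le0\}$. Then (12a) holds, and both second moments are at most $\mu$, which gives (12c). By Step 1, the left side of (12b) satisfies

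$$\frac{2(1-\mu)+4}{\sqrt{2\pi}}\ge\sqrt{15}\,F(1-\mu)\ge\sqrt{15}\,\sigma.$$

*Step 3: any $c\in[0,1]$.* Let $f_j^\mu$ be functions satisfying (12) for $c=0$, and set

$$f_j(z)=(1-c)f_j^\mu(z)+c\big(1-f_j^{1-\mu}(-z)\big).$$

Conditions (12a) and (12b) follow by linearity. Moreover, $f_j(z)-c$ is the difference of the nonnegative numbers $(1-c)f_j^\mu(z)$ and $cf_j^{1-\mu}(-z)$, so its square is at most the sum of their squares. The left side of (12c) is thus at most

$$(1-c)^2\mu+c^2(1-\mu)=(\mu-c)^2+\mu(1-\mu).$$

*Step 4: the general case.* An affine change of variable extends Step 3 to any interval, provided that $\sigma^2=(h-\mu)(\mu-l)$. These pairs $(\mu,\sigma)$ form the arc of the half-disc of admissible pairs. If $\sigma=0$, take $f_1=f_2=\mu$. Otherwise, the ray from $(c,0)$ through $(\mu,\sigma)$ leaves the half-disc at a point $(\mu',\sigma')$ of the arc, with $(\mu-c,\sigma)=s(\mu'-c,\sigma')$ for some $s\in(0,1]$. If the functions $\tilde f_j$ satisfy (12) at $(\mu',\sigma')$, then $f_j=c+s(\tilde f_j-c)$ satisfy it at $(\mu,\sigma)$. ∎

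We now prove Lemma 3. Write $\Sigma=WW^\top$, with rows $W_k$ of norm $\sigma_k$, and let $G$ be a standard normal vector. Apply Lemma 8 to coordinate $k$ with $c=\hat\xi_k$, obtaining $f_{1k}$ and $f_{2k}$. For $j=1,2$, set $\xi^{[j]}_k=f_{jk}(W_kG/\sigma_k)$, or $\xi_k^{[j]}=\mu_k$ if $\sigma_k=0$.

By an independent choice, let $\xi=\xi^{[1]}$ with probability $7/15$ and $\xi=\xi^{[2]}$ otherwise. Then $\xi\in\Xi$, and summing (12c) over $k$ gives the transport bound.

Let $B_j=\mathbb E[\xi^{[j]}G^\top]$. Its $k$th row is $\mathbb E[Zf_{jk}(Z)]W_k/\sigma_k$, or zero if $\sigma_k=0$. Hence (12b) gives $B_1+4B_2=\sqrt{15}\,W$. For any $y\in\mathbb R^d$, Bessel's inequality for the orthonormal family $1,G_1,G_2,\dots$ yields

$$15\,\mathbb E(y^\top\xi)^2\ge7(y^\top\mu)^2+7\|B_1^\top y\|^2+8\|B_2^\top y\|^2.$$

By the Cauchy–Schwarz inequality,

$$15\,y^\top\Sigma y=\|B_1^\top y+4B_2^\top y\|^2\le\big(\tfrac17+2\big)\big(7\|B_1^\top y\|^2+8\|B_2^\top y\|^2\big).$$

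Together these give $15\,\mathbb E(y^\top\xi)^2\ge7\,y^\top(\mu\mu^\top+\Sigma)y$. ∎

### B. Proof of Theorem 6

We use two published results. The first is the mean central limit theorem [18]. If the $X_j$ are independent and centered, with total variance $\rho^2>0$, then their sum can be coupled with $Z$ so that

$$\mathbb E\Big|\sum_jX_j-\rho Z\Big|\le\rho^{-2}\sum_j\mathbb E|X_j|^3. \tag{13}$$

The second concerns label cover. An instance consists of a regular graph $(V,E)$ and maps $\pi_{ev}:\Lambda\to\Lambda'$, one for each edge $e$ and endpoint $v$. A labeling $j:V\to\Lambda$ satisfies $e=\{u,v\}$ if $\pi_{eu}(j(u))=\pi_{ev}(j(v))$.

**Proposition 9** ([11], as stated in [10, Section 2]). *For every $\varsigma>0$ there is an integer $t$ such that, for every $\gamma'>0$, the following holds for some fixed finite sets $\Lambda,\Lambda'$. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\varsigma$, even when:*

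- *every fiber of every $\pi_{ev}$ has at most $t$ elements;*
- *for every vertex $v$ and labels $j\ne j'$, at most a fraction $\gamma'$ of the edges at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$;*
- *every set of $\beta|V|$ vertices spans at least $\beta^2|E|/2$ edges.*

Equip $(\mathbb R^\Lambda)^V$ with the inner product $\langle a,a'\rangle=\operatorname{Av}_v a_v^\top a'_v$ and its norm $\|\cdot\|_V$. The next lemma is the decoding argument of [10, Section 3], which we reproduce in the form that we need.

**Lemma 10.** *For every $\delta\in(0,1]$ there is a finite set $\Lambda$ such that, given a rational subspace $\mathcal H\subseteq(\mathbb R^\Lambda)^V$, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathcal H$ contains a point $(e_{j(v)})_{v\in V}$ whose blocks are standard basis vectors.*
- *No: every $a\in\mathcal H$ with $\|a\|_V\le1$ has $\operatorname{Av}_v\|a_v\|_\infty\le\delta$.*

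*Proof.* Set $\beta=\delta^2/4$ and $\varsigma=\beta^8/2048$. Take $t$ from Proposition 9, and choose $\gamma'$ with $\gamma'(32t^2/\beta^3)^2\le\beta^2/16$. Define $\mathcal H$ by the equations

$$\sum_{j\in\pi_{eu}^{-1}(i)}a_{u,j}=\sum_{j\in\pi_{ev}^{-1}(i)}a_{v,j}\qquad\forall e=\{u,v\}\in E,\ i\in\Lambda'.$$

A labeling that satisfies all edges gives the Yes case.

Suppose that some $a$ violates the No case. More than a fraction $\beta$ of the vertices have $\|a_v\|_\infty>\beta$, since otherwise Cauchy–Schwarz gives $\operatorname{Av}_v\|a_v\|_\infty\le\beta+\sqrt\beta\le\delta$. By Markov's inequality, those that also have $\|a_v\|^2\le2/\beta$ form a set $V_0$ with $|V_0|\ge\beta|V|/2$. This set spans at least $\beta^2|E|/8$ edges.

For $v\in V_0$, the set $I_v=\{j:|a_{v,j}|\ge\beta/(4t)\}$ has at most $32t^2/\beta^3$ elements. Discard every edge inside $V_0$ for which the map at some endpoint $v$ is not injective on $I_v$. By a union bound, at most $\beta^2|E|/16$ edges are discarded, so at least that many remain.

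On a remaining edge $e=\{u,v\}$, choose $j$ with $|a_{u,j}|>\beta$. The sum of $a_u$ over the fiber containing $j$ has magnitude at least $3\beta/4$. The matching fiber at $v$ has the same sum and contains at most one element of $I_v$. It therefore contains a label $j'$ with $|a_{v,j'}|\ge\beta/2$.

Label each $v\in V_0$ independently and uniformly from $\{j:|a_{v,j}|\ge\beta/2\}$, which has at most $8/\beta^3$ elements. The expected fraction of satisfied edges is at least $(\beta^2/16)(\beta^3/8)^2>\varsigma$. Hence instances of value below $\varsigma$ give the No case. ∎

We now convert any instance with relaxation gap above $c$ into a reduction.

*Step 1: a rational gap instance.* Since $c<\kappa$, there are a box $\Xi\subset\mathbb R^d$, a sample $\hat\xi$, a radius $\epsilon$, a matrix $Q$, and a feasible pair $(\mu,\Sigma)$ of (8) such that

$$S:=\mu^\top Q\mu+\operatorname{tr}Q\Sigma>cR,\qquad R:=\mathcal R_\epsilon(Q).$$

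By mixing its moment matrix with a strictly feasible one, we may assume that the pair is strictly feasible. By (5), the risk is an infimum of continuous functions of $(l,h,\hat\xi,\epsilon,Q)$, and hence upper semicontinuous in these data. We may therefore take the data rational, with $Q\succ0$.

Each pair $(\mu_k,\Sigma_{kk})$ is the mean and variance of a law on $\{l_k,\mu_k,h_k\}$. Approximate the atoms and probabilities of these laws by rationals, and likewise the off-diagonal entries of $\Sigma$. A small enough perturbation preserves all strict inequalities. Thus we may assume that $\mu$ and $\Sigma$ are rational, and that there are an integer $q$ and rational-valued maps $\phi_k:[q]\to[l_k,h_k]$ with mean $\mu_k$ and variance $\sigma_k^2=\Sigma_{kk}>0$ under the uniform law. Put

$$\chi_k=\phi_k-\mu_k,\qquad \nu_k=(Q\Sigma)_{kk},\qquad \nu=\sum_k\nu_k=\operatorname{tr}Q\Sigma>0.$$

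All these objects depend only on $c$, as do the constants implicit in $O(\cdot)$ below.

*Step 2: the reduction.* Fix a small rational $\delta$, and take an instance of Lemma 10. Let $P$ be the orthogonal projector onto $\mathcal H$, and let $\Omega=V\times[q]^\Lambda$. The new disturbance is a vector $\zeta=(\zeta(v,\omega))_{(v,\omega)\in\Omega}$ in the box $\Xi^\Omega$. The new sample has every block equal to $\hat\xi$, and the new radius is $\epsilon|\Omega|$. The transport constraint is then

$$\mathbb E\operatorname{Av}_{v,\omega}\|\zeta(v,\omega)-\hat\xi\|^2\le\epsilon. \tag{14}$$

Define two linear functions of $\zeta$,

$$\bar\zeta=\operatorname{Av}_{v,\omega}\zeta(v,\omega),\qquad y_{v,j}=\sum_k\frac{\nu_k}{\sigma_k^2}\operatorname{Av}_\omega\big[\zeta_k(v,\omega)\chi_k(\omega_j)\big],$$

and the loss

$$\zeta^\top Q'\zeta=\bar\zeta^\top Q\bar\zeta+\frac1\nu\|Py\|_V^2+\delta\operatorname{Av}_{v,\omega}\|\zeta(v,\omega)\|^2.$$

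Since $d$, $q$, and $\Lambda$ are fixed, the rational matrix $Q'\succ0$ is computable in polynomial time. Let $R'$ be the risk of this instance.

*Step 3: the Yes case.* Take the deterministic vector $\zeta_k(v,\omega)=\phi_k(\omega_{j(v)})$. The left side of (14) equals $\|\mu-\hat\xi\|^2+\operatorname{tr}\Sigma\le\epsilon$. Moreover, $\bar\zeta=\mu$ and $y_v=\nu e_{j(v)}$, so $Py=y$ and $\|y\|_V=\nu$. Hence $R'\ge\mu^\top Q\mu+\nu=S$.

*Step 4: the No case.* Fix $\zeta\in\Xi^\Omega$. We construct a random vector $\xi\in\Xi$ with

$$\mathbb E\|\xi-\hat\xi\|^2\le\operatorname{Av}_{v,\omega}\|\zeta(v,\omega)-\hat\xi\|^2,\qquad \zeta^\top Q'\zeta\le\mathbb E[\xi^\top Q\xi]+O(\delta). \tag{15}$$

Choose $a\in\mathcal H$ with $\|a\|_V\le1$ and $\langle a,y\rangle=\|Py\|_V$. Put $\rho_v=\|a_v\|$ and $X_{kv}(\omega)=\sum_ja_{v,j}\chi_k(\omega_j)/\sigma_k$. Then

$$\|Py\|_V=\sum_k\frac{\nu_k}{\sigma_k}\operatorname{Av}_{v,\omega}\big[\zeta_k(v,\omega)X_{kv}(\omega)\big].$$

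For uniform $\omega$, the variable $X_{kv}$ is a sum of independent centered terms with total variance $\rho_v^2$. Since $\sum_j|a_{v,j}|^3\le\rho_v^2\|a_v\|_\infty$, inequality (13) gives, for each $(k,v)$, a coupling of $\omega$ and $Z$ with $\mathbb E|X_{kv}-\rho_vZ|=O(\|a_v\|_\infty)$. If $\rho_v=0$, any coupling has this property.

Under this coupling, set $f_{kv}(Z)=\mathbb E[\zeta_k(v,\omega)\mid Z]\in[l_k,h_k]$. Because $\zeta_k$ is bounded and $\operatorname{Av}_v\|a_v\|_\infty\le\delta$,

$$\|Py\|_V=\sum_k\frac{\nu_k}{\sigma_k}\operatorname{Av}_v\rho_v\mathbb E[Zf_{kv}(Z)]+O(\delta). \tag{16}$$

Now draw $v$ uniformly and, independently, $\Gamma\sim\mathcal N(0,\Sigma)$. Set $\xi_k=f_{kv}(\Gamma_k/\sigma_k)$. Then $\mathbb E\xi=\bar\zeta$, and conditional Jensen gives the first inequality in (15).

Gaussian regression gives $\mathbb E[(Q\Gamma)_k\mid\Gamma_k]=\nu_k\Gamma_k/\sigma_k^2$, so the sum in (16) equals $\mathbb E[\xi^\top Q(\rho_v\Gamma)]$. The vector $\rho_v\Gamma$ is centered, and $\mathbb E[\rho_v^2\Gamma^\top Q\Gamma]\le\nu$. Cauchy–Schwarz therefore yields

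$$\|Py\|_V\le\sqrt{\nu\,\mathbb E\big[(\xi-\bar\zeta)^\top Q(\xi-\bar\zeta)\big]}+O(\delta).$$

The square root is $O(1)$ because $\Xi$ is bounded. Squaring, dividing by $\nu$, and adding the other two terms of the loss proves the second inequality in (15).

Let $\lambda$ attain (5) for the gap instance. By (15), every $\zeta\in\Xi^\Omega$ satisfies

$$\begin{aligned}\zeta^\top Q'\zeta-\lambda\operatorname{Av}_{v,\omega}\|\zeta(v,\omega)-\hat\xi\|^2&\le\mathbb E\big[\xi^\top Q\xi-\lambda\|\xi-\hat\xi\|^2\big]+O(\delta)\\&\le R-\lambda\epsilon+O(\delta).\end{aligned}$$

Integrating against any law that satisfies (14) gives $R'\le R+O(\delta)$. For $\delta$ small enough, $cR'$ is thus bounded by a constant strictly below $S$. Any number in $[R',cR']$ then distinguishes the two cases.

*Step 5: the control problem.* Take $n=m=p=d|\Omega|$, $A=0$, $B=C=I$, $T=1$, and $D=\operatorname{blkdiag}(Q',I)$. This plant is controllable and observable. Give each of the four blocks $w_{t-1},w_t,v_{t-1},v_t$ the box and the sample of Step 2, and keep the radius $\epsilon|\Omega|$.

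By (3), the only achievable response is $x_t=w_{t-1}$, $u_t=0$. The cost depends only on the first block, so the adversary gains nothing by moving the others. Hence $\mathrm{OPT}=R'$. ∎

### C. Proof of Theorem 7

We first count constraints. The grid cubes centered at the points of $Y_0$ have disjoint interiors and lie in the ball of radius $2$. That ball has volume at most $(8\pi e/r)^{r/2}$, so $|Y_0|\le(8\pi e/\eta)^{r/2}\le(69/\eta)^{r/2}$. The coefficients of the affine pieces in (11) are linear in $(\Phi,t)$, so (5) and (6) give the stated cone program.

Every point of the unit ball lies within $\sqrt\eta/2$ of $Y_0$. Given $z$ with $\|z\|^2\le\Delta/\epsilon$, let $j\ge0$ be the least integer with $\|z\|\le2^j$. Then $j\le J$, and approximating $z$ in $2^jY_0$ gives $\operatorname{dist}(z,Y)^2\le\eta\max\{1,\|z\|^2\}$. Define

$$\ell_Y(z)=\max_{y\in Y}\{2y^\top z-\|y\|^2\}=\|z\|^2-\operatorname{dist}(z,Y)^2.$$

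Then $\ell_Y(z)\le\|z\|^2$ for all $z$, and

$$\ell_Y(z)\ge(1-\eta)\|z\|^2-\eta\qquad\text{if }\|z\|^2\le\Delta/\epsilon. \tag{17}$$

The function $\Psi(L)=\max_{\mathbb Q\in\mathbb B_\epsilon}\mathbb E_{\mathbb Q}[\ell_Y(L\xi)]$ is finite and convex, and $\Psi(0)=0$ because $0\in Y$. Fix $\Phi\in\mathcal F$, and put $L=D^{1/2}\Phi$ and $\tau=\mathcal R_\epsilon(Q_\Phi)^{1/2}$. Here $\tau>0$, since achievable responses are nonzero. For $t>0$, the constraint in (11) reads $\Psi(L/t)\le1-2\eta$.

By (4), $\|L\xi/\tau\|^2\le\Delta/\epsilon$ on $\Xi$, so (17) gives $\Psi(L/\tau)\ge1-2\eta$. If some $t\in(0,\tau)$ were feasible, convexity would give $\Psi(L/\tau)\le(t/\tau)\Psi(L/t)<1-2\eta$, a contradiction. Increasing $t$ preserves feasibility, so $t=0$ is infeasible too. Every feasible pair therefore satisfies $\mathcal R_\epsilon(Q_\Phi)\le t^2$.

Conversely, $\Psi(L/t)\le\tau^2/t^2$, so $t=\tau/\sqrt{1-2\eta}$ is feasible. Applying this to a minimizer of (2) shows that the square of the optimal value of (11) is at most $\mathrm{OPT}/(1-2\eta)$.

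Finally, the feasible set of (11) is closed, and its subsets with bounded $t$ are bounded by (4). A minimizer therefore exists, and its stability and safety follow from $\Phi_\eta\in\mathcal F$. ∎
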